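# On the Limits of Improving Attack Detection Through Privacy in Interconnected Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Katewa, Anguluri and Pasqualetti showed that a subsystem of a linear Gaussian network, using a $\chi^2$ test, can sometimes detect an attack better when its neighbors share less. We determine how large this effect can be for their time-invariant privacy mechanisms, and how much of it another detector can remove. Let $p$ be the number of local sensors, $p+\nu$ the rank of the local observability matrix, $T$ the horizon, and $L=\min\{T,\nu+1\}$. Call a network fully coupled if the neighbors measure their coupling signals and one neighbor drives all local states. First, we bound the detection probability of any attack over all mechanisms. The bound is exact for fully coupled networks with $T\le\nu+1$, where privacy can reduce the degrees of freedom from $pT$ to $T$ at no loss of signal-to-noise ratio. Second, in every fully coupled network, every detector that receives all measurements but has no model of the interconnection signals needs, on some attack, order $\sqrt{p\log\log(3L)}$ times the attack energy that suffices for the $\chi^2$ test under some privacy mechanism. A multi-horizon test achieves this order in every network. We also find the sharp constant as $L\to\infty$.

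## 1. Introduction

A monitor in an interconnected system must distinguish local attacks from the influence of neighboring subsystems. It uses measurements supplied by these neighbors, who may project and perturb them to protect their own states. Katewa, Anguluri and Pasqualetti [1] found that such protection can help the monitor. A more private mechanism lowers both the signal-to-noise ratio (SNR) and the degrees of freedom of their $\chi^2$ test, and the second effect can dominate. They attribute this to the suboptimality of the test, and ask whether other tests behave similarly.

In this paper, we study how much privacy can help, and whether any test that receives all the measurements can recover the same benefit.

**Related Work:** The analysis in [1] compares two given mechanisms, and optimizes the noise for a fixed shared subspace. The same authors give sufficient conditions for a decentralized $\chi^2$ detector to outperform a centralized one [2]. Later work optimizes the privacy noise and allows its covariance to be unknown [3]. A trade-off for static queries appears in [4]. These works do not optimize over shared subspaces or bound the effect for arbitrary detectors. The loss of power caused by extra degrees of freedom is classical [5].

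Our tools come from two areas. We use parity spaces [6], the rank increments studied in system inversion [7, 8], and the argument in Hautus's proof of Heymann's lemma [9]. Iterated logarithms in adaptive testing, unions of $\chi^2$ tests, and random-sign lower bounds are due to Spokoiny and Ingster [10, 11]; see [12] for sharp asymptotics and [13] for non-asymptotic bounds. The Appendix adapts these methods and the rank-one second moment calculation of [14]. Our contribution is to identify the testing problem generated by the privacy mechanisms, and to solve it uniformly in the dynamics and noise covariances.

**Contributions:** Let $p,\nu,T,L$ be as in the abstract.

First, we show that no mechanism gives a detection probability above $\max_{\ell\le T}P(\ell,\lambda_\ell(a))$. Here $P(q,\lambda)$ is the power of a $\chi^2$ test, and $\lambda_\ell(a)$ is the SNR of the attack $a$ over the first $\ell$ steps without privacy. For fully coupled systems with $T\le\nu+1$, this is the exact supremum. If also $p\ge2$, then *every* attack that affects the outputs is detected better under some privacy mechanism than without privacy.

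Second, we consider the worst-case factor in attack energy by which a detector with all the measurements lags the private $\chi^2$ tests. For every fully coupled system, the smallest possible factor has order $\sqrt{p\log\log(3L)}$, and we find its asymptotic constant. The test of [1] has a factor of order $\sqrt{pT}$ in these systems when $\nu\ge1$. Thus, the growth with the horizon can be removed, but the growth with the number of sensors and states cannot.

**Mathematical notation:** $(\cdot)^{\mathsf T}$, $(\cdot)^+$ and $\otimes$ denote the transpose, pseudo-inverse and Kronecker product. $\Phi$ is the standard normal distribution function. A vector $m\in\mathbb R^{pT}$ has blocks $m_1,\dots,m_T\in\mathbb R^p$. We write $E_\ell=\{m:m_k=0\text{ for }k>\ell\}$ and $\sigma m=(m_2,\dots,m_T,0)$.

## 2. Problem Formulation

We use the model of [1] and omit the index of the monitoring Subsystem 1:
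$$x(k+1)=Ax(k)+\sum_{j=2}^NB_ju_j(k)+a(k)+w(k),\qquad y(k)=Cx(k)+v(k).$$
Here $x(k),a(k)\in\mathbb R^n$ and $y(k)\in\mathbb R^p$. Subsystem $j$ has state $u_j$ and measures $y_j=C_ju_j+v_j$. Let $B=[B_2\ \cdots\ B_N]$, and let $u$ stack the $u_j$. The noises are white, with constant positive definite covariances. They and $x(0)$ are independent, zero-mean and Gaussian.

Under a *mechanism* $\mathcal M$, Subsystem $j$ shares
$$\tilde y_j(k)=S_jy_j(k)+\tilde r_j(k).$$
The constant matrix $S_j$ has full row rank (possibly no rows), and $\tilde r_j$ is independent white Gaussian noise. The *open* mechanism has $S_j=I$ and $\tilde r_j=0$. It is the least private in the ordering of [1]. Subsystem 1 observes $y(1),\dots,y(T)$ and $\tilde y_j(0),\dots,\tilde y_j(T-1)$.

*Assumption 1:* $C$ has full row rank. Subsystem 1 knows the above matrices and covariances. It treats $u$ and the attack $a\in\mathbb R^{nT}$ as arbitrary unknown deterministic sequences. □

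**Definition 1 (Full coupling).** The system is *fully coupled* if $\mathrm{Null}(C_j)\subseteq\mathrm{Null}(B_j)$ for all $j$, and $B_2$ has full row rank. □

Let $G=\mathrm{Im}(C^{\mathsf T})$. The smallest $A^{\mathsf T}$-invariant subspace containing $G$ has dimension $p+\nu$, so $\nu=n-p$ if $(A,C)$ is observable. Let $L=\min\{T,\nu+1\}$.

We now recall the test of [1]. Write the shared signals as $\tilde y(k)=Hu(k)$ plus noise with covariance $\Omega>0$, and let $J=H^{\mathsf T}\Omega^{-1}H$. The estimate of $u(k)$ is
$$\hat u(k)=J^+H^{\mathsf T}\Omega^{-1}\tilde y(k)=J^+Ju(k)+e(k),\qquad e(k)\sim\mathcal N(0,J^+).$$
Let $F$ be block lower triangular, with $(k,i)$ block $CA^{k-i}$. It has full row rank. With signals stacked over time, the residual is
$$\rho=y-F(I_T\otimes B)\hat u=Fa+F\big(I_T\otimes B(I-J^+J)\big)u+\eta.$$
The noise $\eta$ has covariance
$$\Sigma^{\mathcal M}=\Sigma_y+F(I_T\otimes BJ^+B^{\mathsf T})F^{\mathsf T},\tag{1}$$
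where $\Sigma_y>0$ is the covariance of $y$.

For $m\in\mathbb R^{pT}$, the blocks $\xi_k=\xi_k(m)$ of $F^{\mathsf T}m$ satisfy
$$\xi_k=A^{\mathsf T}\xi_{k+1}+C^{\mathsf T}m_k,\qquad \xi_k=0\ \text{ for }k>T,\tag{2}$$
and
$$m^{\mathsf T}\eta=\xi_1^{\mathsf T}Ax(0)+\sum_{k=1}^T\big[\xi_k^{\mathsf T}w(k-1)+m_k^{\mathsf T}v(k)-\xi_k^{\mathsf T}Be(k-1)\big].\tag{3}$$
For a subspace $W\subseteq\mathbb R^n$, define the *parity space*
$$V(W)=\{m:\xi_k(m)\in W\text{ for all }k\}.$$
Then $m^{\mathsf T}\rho$ is free of $u$ exactly when $m\in V^{\mathcal M}=V(W^{\mathcal M})$, where $W^{\mathcal M}=\{\xi:B^{\mathsf T}\xi\in\mathrm{Im}(H^{\mathsf T})\}$. The detector of [1] is the $\chi^2$ test on these residuals. Its degrees of freedom and SNR are
$$q^{\mathcal M}=\dim V^{\mathcal M},\qquad \lambda^{\mathcal M}(a)=\max_{0\ne m\in V^{\mathcal M}}\frac{(m^{\mathsf T}Fa)^2}{m^{\mathsf T}\Sigma^{\mathcal M}m}.\tag{4}$$
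Empty maxima and suprema are zero.

Fix the false alarm probability $\alpha\in(0,1)$. The detection probability is $P_D^{\mathcal M}(a)=P(q^{\mathcal M},\lambda^{\mathcal M}(a))$, where $P(q,\lambda)$ is the probability that $\chi_q^2(\lambda)$ exceeds the $(1-\alpha)$-quantile of $\chi^2_q$, and $P(0,0)=\alpha$. The function $P$ is strictly increasing in $\lambda$ and, for $\lambda>0$, strictly decreasing in $q$ ([5]; [1, Lemma 3.4]).

For the open mechanism, we denote the parity space by $V^0$ and the covariance by $\Sigma$. We equip $\mathbb R^{pT}$ with the inner product $\langle m,m'\rangle=m^{\mathsf T}\Sigma m'$ and its norm. Finally,
$$\lambda_\ell(a)=\max_{0\ne m\in V^0\cap E_\ell}\frac{(m^{\mathsf T}Fa)^2}{\|m\|^2}$$
is the SNR of the test with horizon $\ell$ and no privacy.

## 3. Parity spaces of privacy mechanisms

In this section, we show that a parity space needs at least one dimension for each time step that it reaches, and that one can be enough. The *depth* of $V(W)$ is the least $h$ such that $V(W)\subseteq E_h$. Let
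$$V_i=V(W)\cap E_i,\qquad G_i=G+\{A^{\mathsf T}\xi_1(m):m\in V_i\}.$$

**Lemma 3.1 (Dimension and depth).** For $0\le i<T$,
$$d_i\triangleq\dim V_{i+1}-\dim V_i=p+\dim W-\dim(G_i+W).\tag{5}$$
The sequence $d_i$ is nonincreasing, and is constant for $i\ge\nu$. Consequently, $\dim V(W)\ge h$, and either $h\le\nu$ or $h=T$.

*Proof:* Identify $m\in E_{i+1}$ with $(m_1,\sigma m)\in\mathbb R^p\times E_i$. Since $\xi_k(\sigma m)=\xi_{k+1}(m)$, we have $m\in V_{i+1}$ if and only if $\sigma m\in V_i$ and
$$\xi_1(m)=C^{\mathsf T}m_1+A^{\mathsf T}\xi_1(\sigma m)\in W.$$
Thus, $V_{i+1}$ is the kernel of a linear map from $\mathbb R^p\times V_i$ onto $(G_i+W)/W$. This gives (5), and also $G_{i+1}=G+A^{\mathsf T}(W\cap G_i)$.

The spaces $G_i$ are nested, and by this recursion they stay constant once two consecutive ones agree. Their dimensions lie between $p$ and $p+\nu$, so they are constant for $i\ge\nu$. Finally, $h$ is the number of positive $d_i$. ∎

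For $1\le\ell\le L$, call $m\in E_\ell$ *$\ell$-regular* if $m_\ell\ne0$ and the last $\min\{\ell,\nu\}$ of the vectors $A^{\mathsf T}\xi_1,\dots,A^{\mathsf T}\xi_\ell$ are linearly independent modulo $G$. Let $W_m=\mathrm{span}\{\xi_1,\dots,\xi_\ell\}$. Clearly, $m\in V(W_m)$.

**Lemma 3.2 (One dimension per time step).** Let $1\le\ell\le L$.

(i) The vectors that are not $\ell$-regular form a proper algebraic subset of $E_\ell$.

(ii) If $m$ is $\ell$-regular, then $\dim W_m=\ell$ and every $d_i$ for $W_m$ is at most one. Further, $\dim V(W_m)=\ell$ if $\ell\le\nu$, and $\dim V(W_m)=T$ if $\ell=\nu+1$.

*Proof:* (i) Failure of regularity is an algebraic condition, so it suffices to find one regular vector. This is trivial if $\nu=0$. Otherwise, starting from $\zeta_0=0$, we choose $\zeta_{i+1}\in A^{\mathsf T}\zeta_i+G$ so that $A^{\mathsf T}\zeta_1,\dots,A^{\mathsf T}\zeta_\nu$ are independent modulo $G$.

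Suppose that $i<\nu$ vectors have been chosen, and let $U=G+\mathrm{span}\{A^{\mathsf T}\zeta_1,\dots,A^{\mathsf T}\zeta_i\}$. If no choice of $\zeta_{i+1}$ works, then $A^{\mathsf T}(A^{\mathsf T}\zeta_i+G)\subseteq U$. Hence $A^{\mathsf T}G\subseteq U$ and $(A^{\mathsf T})^2\zeta_i\in U$. For $j<i$, we also have $(A^{\mathsf T})^2\zeta_j\in A^{\mathsf T}\zeta_{j+1}+A^{\mathsf T}G\subseteq U$. So $U$ is $A^{\mathsf T}$-invariant, contains $G$, and has dimension $p+i<p+\nu$. This is a contradiction.

Take any $\zeta_{\nu+1}\in A^{\mathsf T}\zeta_\nu+G$. Setting $\xi_k=\zeta_{\ell+1-k}$ for $k\le\ell$ in (2) defines an $\ell$-regular vector.

(ii) We have $\xi_k\equiv A^{\mathsf T}\xi_{k+1}$ modulo $G$. So $\xi_1,\dots,\xi_{\ell-1}$ are independent modulo $G$, while $0\ne\xi_\ell\in G$. Thus $\dim W_m=\ell$ and $\dim(G+W_m)=p+\ell-1$, which gives $d_0=1$. The depth is at least $\ell$, so $d_0=\dots=d_{\ell-1}=1$.

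If $\ell=\nu+1$, all remaining increments equal one by Lemma 3.1. If $\ell\le\nu$ and $\ell<T$, then $A^{\mathsf T}\xi_1$ lies in $G_\ell$ but not in $G+W_m$, so $d_\ell=0$. ∎

Next, we show that under full coupling these parity spaces can be realized with no increase in noise.

**Lemma 3.3 (Realization by a mechanism).**

(i) For every mechanism, $V^{\mathcal M}\subseteq V^0$, and $m^{\mathsf T}\Sigma^{\mathcal M}m\ge\|m\|^2$ on $V^{\mathcal M}$.

(ii) If the system is fully coupled, then $V^0=\mathbb R^{pT}$. For every $W$ there is a noiseless mechanism $\mathcal M(W)$ with parity space $V(W)$ and $\mathrm{Rank}(S_2)=\dim W$, for which $m^{\mathsf T}\Sigma^{\mathcal M(W)}m=\|m\|^2$ on $V(W)$.

*Proof:* (i) The space $\mathrm{Im}(H^{\mathsf T})$ is largest for the open mechanism, which gives the inclusion. Only the terms $\xi_k^{\mathsf T}Be(k-1)$ in (3) depend on the mechanism. For $\xi\in W^{\mathcal M}$, the estimate $\xi^{\mathsf T}B\hat u(k)$ of $\xi^{\mathsf T}Bu(k)$ is unbiased, and is a linear function of the $y_j(k)$ plus independent noise. By the Gauss–Markov theorem, its variance is smallest for the open mechanism.

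(ii) Since $\mathrm{Im}(B_j^{\mathsf T})\subseteq\mathrm{Im}(C_j^{\mathsf T})$ for all $j$, we have $V^0=\mathbb R^{pT}$. Let the rows of $Q$ be a basis of $B_2^{\mathsf T}W$, and set
$$S_2=Q\,(C_2^{\mathsf T}\Sigma_{v_2}^{-1}C_2)^+C_2^{\mathsf T}\Sigma_{v_2}^{-1},\qquad S_j=I\quad(j>2),$$
where $\Sigma_{v_2}$ is the covariance of $v_2$. Then $S_2C_2=Q$. Since $B_2^{\mathsf T}$ is injective, $W^{\mathcal M}=W$ and $\mathrm{Rank}(S_2)=\dim W$.

As $Q$ has full row rank, $Q\hat u_2=\tilde y_2=Q\hat u_2^0$, where $\hat u_2^0$ is the estimate under the open mechanism. Hence $m^{\mathsf T}\rho$ is the same under both mechanisms for every $m\in V(W)$. ∎

We will use two consequences. First, if $V^{\mathcal M}$ has depth $h\ge1$, then
$$q^{\mathcal M}\ge h,\qquad\lambda^{\mathcal M}(a)\le\lambda_h(a),\qquad\text{and either }h<L\text{ or }h=T.\tag{6}$$
Second, let $a_m=F^+\Sigma m$. Under full coupling, (4) and the Cauchy–Schwarz inequality give
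$$\lambda^{\mathcal M(W)}(a_m)=\lambda_T(a_m)=\|m\|^2\qquad\text{for all }m\in V(W).\tag{7}$$

## 4. Largest detection gain from privacy

In this section, we keep the $\chi^2$ test and optimize over both the shared subspaces and the noise.

**Theorem 4.1 (Best detection probability).** For every system and every attack,
$$\sup_{\mathcal M}P_D^{\mathcal M}(a)\le\max_{1\le\ell\le T}P(\ell,\lambda_\ell(a)).$$
Equality holds if the system is fully coupled and $T\le\nu+1$. In that case, a noiseless mechanism attains the supremum for almost every attack.

*Proof:* The inequality follows from (6) and the monotonicity of $P$.

For equality, fix $\ell\le T\le\nu+1$ and an $\ell$-regular $m$. By Lemmas 3.2 and 3.3, the mechanism $\mathcal M(W_m)$ has $\ell$ degrees of freedom and SNR at least $(m^{\mathsf T}Fa)^2/\|m\|^2$. Regular vectors are dense in $E_\ell$, so the supremum of this ratio is $\lambda_\ell(a)$.

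The ratio is maximized by the orthogonal projection of $\Sigma^{-1}Fa$ onto $E_\ell$. This is a surjective linear function of $a$, so it is regular for almost every $a$. ∎

Without privacy, a fully coupled system has detection probability $P(pT,\lambda_T(a))$. If $p\ge2$ and $Fa\ne0$, this is strictly below $P(T,\lambda_T(a))$. Thus, for $p\ge2$ and $T\le\nu+1$, the counter trade-off of [1] occurs for every attack that affects the outputs. The favorable mechanism depends on the attack.

A limit on the number of shared signals gives an exact formula for all horizons.

**Corollary 4.2 (Sharing at most $r$ signals).** Let the system be fully coupled, let $r\ge1$, and suppose that $[C^{\mathsf T}\ \ A^{\mathsf T}C^{\mathsf T}\ \cdots\ (A^{\mathsf T})^rC^{\mathsf T}]$ has full column rank. Then, for every $T$ and $a$,
$$\sup_{\mathcal M:\ \mathrm{Rank}(S_2)\le r}P_D^{\mathcal M}(a)=\max_{1\le\ell\le\min\{r,T\}}P(\ell,\lambda_\ell(a)).$$

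*Proof:* Since $B_2^{\mathsf T}$ is injective, $\dim W^{\mathcal M}\le r$. If the depth exceeded $r$, then $\dim V_{r+1}\ge r+1$. But $m\mapsto\xi_1(m)$ maps $V_{r+1}$ injectively into $W^{\mathcal M}$, by the rank hypothesis. So the depth is at most $r$, and (6) gives the upper bound. The rank hypothesis also gives $\nu\ge r$, so the construction in Theorem 4.1 applies to every $\ell\le\min\{r,T\}$. ∎

## 5. Limits for arbitrary detectors

A *detector* $\phi$ is any possibly randomized test that uses all the data of the open mechanism and has false alarm probability at most $\alpha$ for every $u$. Its guaranteed detection probability is $\pi_\phi(a)=\inf_u\mathbb E_{a,u}[\phi]$.

Fix a target $\beta\in(\alpha,1)$, and define $\lambda^*(q)$ by $P(q,\lambda^*(q))=\beta$. This threshold increases with $q$. By the central limit theorem,
$$\lambda^*(q)/\sqrt{2q}\to\delta\triangleq\Phi^{-1}(\beta)-\Phi^{-1}(\alpha).\tag{8}$$
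In particular, $\lambda^*(q)/\sqrt q$ lies between two positive constants.

**Definition 2 (Energy gap).** The gap of a detector and the optimal gap are
$$\Gamma(\phi)=\sup\left\{\frac{\lambda^{\mathcal M}(a)}{\lambda^*(q^{\mathcal M})}:\ q^{\mathcal M}\ge1,\ \pi_\phi(a)<\beta\right\},\qquad\Gamma^*=\inf_\phi\Gamma(\phi).\quad\square$$

Equivalently, $\Gamma(\phi)$ is the infimum of the factors $\gamma$ with the following property. Whenever some private $\chi^2$ test detects $a$ with probability at least $\beta$, the detector $\phi$ detects $\sqrt\gamma\,a$ with probability at least $\beta$.

### 5.1. A multi-horizon detector

For $\epsilon\in(0,1/2)$, let
$$g_1=1,\qquad g_{i+1}=\lceil(1+\epsilon)g_i\rceil,\qquad\alpha_i=\tfrac\alpha2\big(i^{-\epsilon}-(i+1)^{-\epsilon}\big).$$
The detector $\phi_\epsilon$ runs the open $\chi^2$ test with horizon $T$ at level $\alpha/2$, and with each horizon $g_i<T$ at level $\alpha_i$. It raises an alarm if any of these tests does. The levels sum to at most $\alpha$.

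**Lemma 5.1 (Upper bound).** For every system,
$$\Gamma(\phi_\epsilon)\le c\sqrt p+\frac{1+\epsilon}{1-\epsilon}\max_{1\le h\le L}\frac{\sqrt{2h}}{\lambda^*(h)}\sqrt{2p\log\log(3h)},$$
where $c$ depends only on $\alpha,\beta,\epsilon$.

*Proof:* The value of $c$ may change between lines. Consider a $\chi^2$ test with $q\le D$ degrees of freedom, level $e^{-t}$ and SNR $\lambda$. Its threshold is at most $q+2\sqrt{qt}+2t$ [15, Lemma 1]. Its statistic has mean $q+\lambda$ and variance $2q+4\lambda$.

Let $z=(1-\beta)^{-1/2}$. If the power is below $\beta$, then Chebyshev's inequality and $2z\sqrt\lambda\le\epsilon\lambda+z^2/\epsilon$ give
$$(1-\epsilon)\lambda\le2\sqrt{Dt}+2t+z\sqrt{2D}+z^2/\epsilon.\tag{9}$$

Suppose that $\pi_{\phi_\epsilon}(a)<\beta$. Then (9) applies to each component test, and in particular $\lambda_T(a)\le c\sqrt{pT}$.

For $1\le h\le T$, let $i$ be the least index with $g_i\ge h$. Then $(1+\epsilon)^{i-1}\le g_i\le(1+\epsilon)h$, so $i+1\le c\log(3h)$. Since $\alpha_i\ge\frac{\alpha\epsilon}2(i+1)^{-1-\epsilon}$, we have
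$$\log(1/\alpha_i)\le(1+\epsilon)\log\log(3h)+c.$$
If $g_i<T$, apply (9) with $D=pg_i$ and use $\lambda_h\le\lambda_{g_i}$ to obtain
$$\lambda_h(a)\le2\,\frac{1+\epsilon}{1-\epsilon}\sqrt{ph\log\log(3h)}+c\sqrt{ph}.\tag{10}$$
If $g_i\ge T$, then $T\le2h$, and (10) follows from $\lambda_h\le\lambda_T$.

By (6), a mechanism of depth $h$ contributes at most $\lambda_h(a)/\lambda^*(h)$ to the gap. For $h=T$, this is at most $c\sqrt p$. Otherwise $h<L$, and (10) gives the result. ∎

### 5.2. Lower bounds

Fix a detector $\phi$. Let $\rho$ be the open residual, and let $\mathbb E_0$ denote expectation for $a=0$ and $u=0$. Define the continuous function
$$\psi(m)=\mathbb E_0\big[\phi\,\exp(m^{\mathsf T}\rho-\|m\|^2/2)\big].$$

**Lemma 5.2 (An unfavorable interconnection signal).** For every $m\in\mathbb R^{pT}$, $\pi_\phi(a_m)\le\psi(m)$.

*Proof:* The data $(y,\tilde y)$ are Gaussian with a fixed covariance and mean
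$$\big(Fa+F(I_T\otimes B)u,\ (I_T\otimes H)u\big).$$
Multiplying their zero-mean density by $\exp(m^{\mathsf T}\rho-\|m\|^2/2)$ shifts the mean to their covariance with $m^{\mathsf T}\rho$. This covariance is $(\Sigma_ym,(I_T\otimes H)u_m)$, where $u_m=-(I_T\otimes J^+B^{\mathsf T})F^{\mathsf T}m$. By (1), it equals the mean produced by $(a_m,u_m)$. Hence $\psi(m)=\mathbb E_{a_m,u_m}[\phi]$. ∎

If $\mathcal L$ is a finite weighted average of the densities $\exp(m^{\mathsf T}\rho-\|m\|^2/2)$, then some $m$ in the average satisfies
$$\psi(m)\le\mathbb E_0[\phi\mathcal L]\le\alpha+\tfrac12\mathbb E_0|\mathcal L-1|.\tag{11}$$
Also, for orthonormal vectors $m^{(i)}$, the variables $(m^{(i)})^{\mathsf T}\rho$ are independent standard normals under $\mathbb E_0$.

**Theorem 5.3 (Attacks missed by a detector).** Let the system be fully coupled, and let $\phi$ be any detector.

(i) For every $s\in(0,1/2]$, there are an attack $a$ and a noiseless mechanism $\mathcal M$ with
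$$q^{\mathcal M}=T,\qquad\lambda^{\mathcal M}(a)\ge s\sqrt{pT/8},\qquad\pi_\phi(a)\le\alpha+s.$$

(ii) For every $\epsilon\in(0,1/2)$ there is an $L_0$, depending only on $\epsilon$, such that for $L\ge L_0$ there are an attack $a$ and a noiseless mechanism $\mathcal M$ with
$$q^{\mathcal M}\ge\sqrt{L-1},\qquad\lambda^{\mathcal M}(a)\ge2(1-2\epsilon)\sqrt{p\,q^{\mathcal M}\log\log L},\qquad\pi_\phi(a)\le\alpha+\epsilon.$$

*Proof:* In each case we take $a=a_m$ for a suitable $m$, and apply (7) and Lemma 5.2.

*Part (i), when $p=1$ or $T\le\nu+1$.* Apply Lemma A.1 to an orthonormal basis of $\mathbb R^{pT}$, with $D=pT$ and $K=1$. By (11), some $m$ has $\|m\|^2=s\sqrt{pT}$ and $\psi(m)\le\alpha+s/2$. If $p=1$, use the open mechanism. If $T\le\nu+1$, perturb $m$ to a $T$-regular vector with the same norm and $\psi(m)\le\alpha+s$, and use $\mathcal M(W_m)$.

*Part (i), when $p\ge2$ and $T\ge\nu+2$.* We repeat a short pattern with random signs. Let
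$$b=\nu+2,\qquad K=\lfloor T/b\rfloor,\qquad\mathcal D=\{f\in E_b:\xi_1(f)=0\}.$$
The map $\xi_1$ has rank at most $p+\nu$. Therefore,
$$D\triangleq\dim\mathcal D\ge(p-1)(\nu+1)+1\ge pb/4,$$
and $DK\ge pT/8$.

Let $\Delta$ delay a vector by $b$ blocks. For $f\in\mathcal D$ and $0\le j<K$, the sequence $\xi_k(\Delta^jf)$ is the sequence $\xi_k(f)$ delayed by $jb$ steps and preceded by zeros, because $\xi_1(f)=0$. By (3), the spaces $\Delta^j\mathcal D$ are mutually orthogonal, and each $\Delta^j$ is an isometry on $\mathcal D$.

Apply Lemma A.1 to an orthonormal basis of $\mathcal D$ and its delays. By (11), there are $f\in\mathcal D$ and signs $\tau_j$ such that
$$m=\sum_{j=0}^{K-1}\tau_j\Delta^jf\quad\text{satisfies}\quad\|m\|^2=s\sqrt{DK},\qquad\psi(m)\le\alpha+s/2.$$

We claim that the vectors $f'\in\mathcal D$ for which $\sigma f'$ is $(\nu+1)$-regular are dense in $\mathcal D$. Their complement is algebraic, so it suffices to find one. Take a $(\nu+1)$-regular $m^\circ$, and let $W=W_{m^\circ}$. By Lemma 3.2, $\dim V_b=b>\dim W$, so there is a nonzero $f'\in V_b\cap\mathcal D$.

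The vectors $\sigma^im^\circ$, $0\le i\le\nu$, form a basis of $V_{b-1}$, and $\xi_1$ maps them to a basis of $W$. Hence $f'\notin V_{b-1}$, and $\sigma f'=\sum_ic_i\sigma^im^\circ$ with $c_0\ne0$. The relation $\xi_k(\sigma f')=\sum_ic_i\xi_{k+i}(m^\circ)$ is triangular and invertible, so $\sigma f'$ is regular. This proves the claim.

Now perturb $f$ within $\mathcal D$, preserving its norm, so that $\sigma f$ is regular and $\psi(m)\le\alpha+s$. Every $\xi_k(m)$ lies in $W_{\sigma f}$. Hence $m\in V(W_{\sigma f})$, which has dimension $T$. Use $\mathcal M(W_{\sigma f})$.

*Part (ii).* Let $R=\lceil1/\epsilon\rceil$ and $K=\lfloor\frac12\log_R(L-1)\rfloor$. For $K<i\le2K$, let $U_i$ be the orthogonal complement of $E_{R^{i-1}}$ in $E_{R^i}$. These $K$ spaces are mutually orthogonal. Their dimensions satisfy
$$D_i=p(R^i-R^{i-1})\ge\max\{K,(1-\epsilon)pR^i\}.$$
Apply Lemma A.2 to orthonormal bases of the $U_i$. For large $L$, (11) gives an index $i$ and a vector $m\in U_i$ with $\psi(m)<\alpha+\epsilon$ and
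$$\|m\|^2=2\sqrt{(1-\epsilon)D_i\log K}\ge2(1-\epsilon)\sqrt{pR^i\log K}.$$

The integer $\ell=R^i$ satisfies $\sqrt{L-1}\le\ell\le L-1\le\nu$. Perturb $m$ within $E_\ell$ to an $\ell$-regular vector with the same norm and $\psi(m)\le\alpha+\epsilon$. Then $\mathcal M(W_m)$ has $\ell$ degrees of freedom. Since $\log K/\log\log L\to1$, the result follows. ∎

### 5.3. The optimal gap

We can now state the main result.

**Theorem 5.4 (Optimal energy gap).** There are $c_1,c_2>0$, depending only on $\alpha$ and $\beta$, such that the following hold.

(i) Every system satisfies $\Gamma^*\le c_2\sqrt{p\log\log(3L)}$.

(ii) Every fully coupled system satisfies $\Gamma^*\ge c_1\sqrt{p\log\log(3L)}$. Moreover, uniformly over fully coupled systems,
$$\Gamma^*=(1+o(1))\,\frac{\sqrt{2p\log\log L}}{\Phi^{-1}(\beta)-\Phi^{-1}(\alpha)}\qquad\text{as }L\to\infty.$$

(iii) In every fully coupled system with $\nu\ge1$, the open $\chi^2$ test has gap exactly $\lambda^*(pT)/\lambda^*(1)$, which has order $\sqrt{pT}$.

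*Proof:* Lemma 5.1 with $\epsilon=1/4$, together with (8), gives (i).

For the first claim in (ii), fix $\epsilon<\min\{1/4,\beta-\alpha\}$. Use Theorem 5.3(ii) when $L\ge L_0$, and Theorem 5.3(i) with $s=(\beta-\alpha)/2$ otherwise. For the second claim, Lemma 5.1, Theorem 5.3(ii) and (8) give
$$1-2\epsilon-o(1)\le\frac{\delta\,\Gamma^*}{\sqrt{2p\log\log L}}\le\frac{1+\epsilon}{1-\epsilon}+o(1).$$
The error terms depend only on $L,\alpha,\beta,\epsilon$. Let $L\to\infty$ and then $\epsilon\to0$.

For (iii), the open test has power below $\beta$ exactly when $\lambda_T(a)<\lambda^*(pT)$, so (6) gives the upper bound. For a $1$-regular $m$, the mechanism $\mathcal M(W_m)$ has one degree of freedom. Letting $\|m\|^2\uparrow\lambda^*(pT)$ in (7) gives equality. ∎

The gap is large enough to separate near-certain detection from detection at the false alarm rate.

**Corollary 5.5 (Complete reversal).** Consider any sequence of fully coupled systems with $p+L\to\infty$, and any detectors for them. There are attacks and mechanisms such that $P_D^{\mathcal M}(a)\to1$, while $\limsup\pi_\phi(a)\le\alpha$.

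*Proof:* When $p\ge L$, use Theorem 5.3(i) with $s=p^{-1/4}$. Otherwise, use Theorem 5.3(ii) with $\epsilon\to0$ sufficiently slowly. In both cases $\lambda^{\mathcal M}(a)/\sqrt{q^{\mathcal M}}\to\infty$. Since (8) holds for every $\beta\in(\alpha,1)$, we get $P_D^{\mathcal M}(a)\to1$. ∎

These results address the question in [1] about other tests. Suppose that a scheme assigns a test to each mechanism, and guarantees detection probability $\beta$ whenever $\lambda^{\mathcal M}(a)\ge\gamma\lambda^*(q^{\mathcal M})$. If $\gamma<\Gamma^*$, then by Definition 2 its guarantee for some attack is strictly better with privacy than without.

**Remark 1 (Role of the coupling).** The lower bound needs some coupling hypothesis. If $\mathrm{Rank}(B)=r<p$, then $\dim W^{\mathcal M}\ge n-r$, and (5) gives $q^{\mathcal M}\ge(p-r)T$. The open $\chi^2$ test then has gap $O(\sqrt{p/(p-r)})$. □

**Remark 2 (Role of time invariance).** Let the system be fully coupled with $\nu\ge1$, and allow $S_2$ to vary in time. Since $A^{\mathsf T}G\not\subseteq G$, almost every $m\in\mathbb R^{pT}$ has $A^{\mathsf T}\xi_k\notin G$ for all $k\le T$. Use $\mathcal M(\mathrm{span}\{\xi_k\})$ at time $k-1$.

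Any parity vector $m'$ then has $\xi_k(m')=c_k\xi_k$, and (2) forces $(c_k-c_{k+1})A^{\mathsf T}\xi_{k+1}\in G$. So the parity space is the line through $m$. The argument for the first case of Theorem 5.3(i) now shows that every detector has a gap of order at least $\sqrt{pT}$. Thus, Theorem 5.4(i) relies on time invariance. □

## 6. Examples

**Example 1 (Sharing half of the measurements).** Let $N=2$, $T=p$, and
$$A=\begin{bmatrix}0&I_p\\0&0\end{bmatrix},\qquad C=[I_p\ \ 0],\qquad B_2=C_2=I_{2p}.$$
Let all noise covariances be identities, and let $x(0)$ have covariance $2I$. Then $\nu=p$ and $\xi_k=(m_k,m_{k+1})$, and (3) gives $\Sigma=5I$.

Consider the attack $a(k-1)=(\sqrt3\,\mathbf e_k,0)$, where $\mathbf e_k$ is the $k$th canonical vector. The vector with blocks $m_k=\mathbf e_k$ is $p$-regular. Under $\mathcal M(W_m)$, Subsystem 2 shares only the $p$ signals
$$y_2^{(1)}+y_2^{(p+2)},\ \dots,\ y_2^{(p-1)}+y_2^{(2p)},\ y_2^{(p)}.$$
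The SNR remains $3p/5$, while the degrees of freedom fall from $p^2$ to $p$. For $p=100$ and $\alpha=0.05$, a normal approximation gives a detection probability of about $0.11$ without privacy and $0.96$ with privacy.

**Example 2 (Scalar neighbors).** Let $A$ be the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere, and let $C=\mathbf e_1^{\mathsf T}$. Each state is driven by its own scalar neighbor, so that $B=I_n$ and $C_j=1$. For $n\ge2$, this system is not fully coupled.

Here $\xi_k=(m_k,\dots,m_{k+n-1})$, with $m_i=0$ for $i>T$. Let $\ell<L=\min\{T,n\}$. If the neighbor driving state $\ell+1$ is silent and the others share everything, then the parity space is $E_\ell$, with unchanged variances. For $p=1$, these mechanisms and the open one are all that the proof of Theorem 5.3 needs. Hence $\Gamma^*\sim\sqrt{2\log\log L}/\delta$, even when each neighbor only decides whether to transmit.

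## 7. Conclusion

We bounded the detection gain that time-invariant privacy mechanisms can give to the $\chi^2$ test. For fully coupled systems, we computed it exactly when $T\le\nu+1$, and for all horizons under the rank conditions of Corollary 4.2. In every fully coupled system, the best detector with all the measurements lags the private tests by a worst-case energy factor of order $\sqrt{p\log\log(3L)}$.

Two problems remain open. One is the exact supremum in Theorem 4.1 for longer horizons. The other is the optimal gap for a given network that is not fully coupled.

## APPENDIX

**Lemma A.1.** Let $Z\in\mathbb R^{D\times K}$ have independent standard normal entries. Let $0<s\le1/2$ and $\mu^4DK=s^2$. Let $\mathcal L$ be the average of $\exp(\mu\,\omega^{\mathsf T}Z\tau-\mu^2DK/2)$ over $\omega\in\{\pm1\}^D$ and $\tau\in\{\pm1\}^K$. Then $\mathbb E|\mathcal L-1|\le s$.

*Proof:* Let $X$ and $Y$ be sums of $D$ and $K$ random signs, and let $g$ be standard normal, all independent. Using $\cosh t\le e^{t^2/2}$ twice,
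$$\mathbb E\mathcal L^2=\mathbb Ee^{\mu^2XY}\le\mathbb Ee^{\mu^4KX^2/2}=\mathbb Ee^{\mu^2\sqrt KXg}\le\mathbb Ee^{s^2g^2/2}=(1-s^2)^{-1/2}\le1+s^2.$$
Since $\mathbb E\mathcal L=1$, the Cauchy–Schwarz inequality gives the result. ∎

**Lemma A.2.** Fix $\epsilon\in(0,1/2)$. Let $D_1,\dots,D_K\ge K$ be integers, and let $D_i\mu_i^4=4(1-\epsilon)\log K$. For independent $Z_i\sim\mathcal N(0,I_{D_i})$, let $\mathcal L_i$ be the average of $\exp(\mu_i\omega^{\mathsf T}Z_i-\mu_i^2D_i/2)$ over $\omega\in\{\pm1\}^{D_i}$. Let $\mathcal L=K^{-1}\sum_i\mathcal L_i$. Then $\mathbb E|\mathcal L-1|\to0$ as $K\to\infty$, uniformly in the $D_i$.

*Proof:* Each $\mathcal L_i$ is a product of $D_i$ independent copies of $X=e^{-\mu^2/2}\cosh(\mu g)$, where $g$ is standard normal and $\mu=\mu_i\to0$ uniformly. We have $\mathbb EX=1$ and $\mathbb E(X-1)^2=\cosh(\mu^2)-1$. For $\mu\le1$, we also have $|X-1|\le\mu^2\cosh g$.

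Let $\theta=1+\epsilon$. Taylor's theorem on $[1/2,\infty)$ and boundedness on $[0,1/2]$ give a constant $c$ such that
$$x^\theta\le1+\theta(x-1)+\tfrac{\theta\epsilon}2(x-1)^2+c|x-1|^3\qquad(x\ge0).$$
Thus $\mathbb EX^\theta\le1+(\theta\epsilon/4+o(1))\mu^4$, and
$$\mathbb E|\mathcal L_i-1|^\theta\le2\,\mathbb E\mathcal L_i^\theta\le2K^{\epsilon-\epsilon^3+o(1)}.$$
For independent centered $Y_i$ and $1\le\theta\le2$, the inequality of [16] states that $\mathbb E|\sum_iY_i|^\theta\le2\sum_i\mathbb E|Y_i|^\theta$. Therefore, $\mathbb E|\mathcal L-1|^\theta\le4K^{-\epsilon^3+o(1)}\to0$. ∎
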